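# A PRIOR-FREE OPTIMALITY PROPERTY OF THE BAYESIAN BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

Bootstraps are compared as substitutes for a posterior distribution under Kullback–Leibler loss. For predicting $m$ further grouped observations from $n$, the Bayesian bootstrap is exactly the best equivariant rule, for all priors and all true distributions at once, on the event that each cell holds more than $m$ of the $n+m$ observations. Against Efron's bootstrap and i.i.d. light-tailed weights, the optimality persists, up to an exponentially small error, whenever all cell probabilities exceed a constant multiple of $n^{-2}(n+m)\log(n+m)$. In that range, with $d$ cells and $m=n$, Efron's bootstrap loses at least $cd^2/n-C\log 2n$. Its loss is also found to leading order for smooth functions of bounded means, viewed at resolution $n^{-1/2}$.

*Key words and phrases.* Bayesian bootstrap, weighted bootstrap, equivariance, predictive distribution, Kullback–Leibler risk.

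**1. Introduction.** Suppose that $F$ has a prior distribution $\Pi$ and that, given $F$, the observations $X_1,X_2,\ldots$ are i.i.d. from $F$. A bootstrap replaces the posterior distribution of $F$ by the conditional distribution of

$$F^*=\sum_{1\le i\le n}w_i\delta_{X_i},\tag{1.1}$$

where $w$ is a random probability vector independent of the data. In the bootstrap (B) of Efron (1979), $nw$ is multinomial. In the Bayesian bootstrap (BB) of Rubin (1981), $w$ is uniform on the simplex. Lo (1987) proved that both have the same limit as a Dirichlet process posterior. He then asked which of the two is better, and in what sense, for a Bayesian and for a frequentist.

The accepted answer is due to Weng (1989). To second order, the BB is the better approximation to the posterior distribution of a mean under a Dirichlet prior, and the B is the better approximation to the sampling distribution of the standardized mean. Lo (1993) traced the difference to the skewness of the weights. The Bayesian half of this answer concerns the family of priors from which the BB was derived. It gives no guidance for a general prior, whose posterior need not even be asymptotically normal.

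We give an answer that holds for every prior. Measure the error of a bootstrap by its expected Kullback–Leibler divergence from the true posterior, or from the true predictive distribution. When two such risks are subtracted the posterior cancels, and what remains is the prior average of a frequentist quantity. Being better for every prior is therefore the same as being better at every $F$, so the two halves of Lo's question become one. A uniformly best procedure is usually available only when a transitive group acts on the model. There is no such group here, but there is a uniformly best bootstrap.

Specifically, group the observations into $d$ cells. A bootstrap forecasts the cells $\mathbf Y$ of the next $m$ observations by drawing $w$ and then sampling $m$ times from $F^*$. Let $Q(\mathbf Y|\mathbf X)$ be the probability that it gives to what actually happens. Let $z_j$ be the number of all $n+m$ observations in cell $j$. We prove that, for every distribution of $w$,

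$$E\left[\frac{Q(\mathbf Y|\mathbf X)}{Q_{BB}(\mathbf Y|\mathbf X)}\,\Big|\,z_1,\ldots,z_d\right]=1\qquad\text{if }\min_jz_j>m.\tag{1.2}$$

By Jensen's inequality, no bootstrap then has a higher conditional expected log probability than the BB.

EXAMPLE 1.1. Take $n=4$, $m=2$ and $z=(3,3)$. Given $z$, the two future observations agree with probability $2/5$ and disagree with probability $3/5$, whatever $F$ may be. In these two cases the BB gives the realized pair probability $1/10$ and $1/5$. The B gives $7/64$ and $3/16$, and equal weights give $1/16$ and $1/4$. In accordance with (1.2),

$$\tfrac25\cdot\tfrac{35}{32}+\tfrac35\cdot\tfrac{15}{16}=1,\qquad \tfrac25\cdot\tfrac58+\tfrac35\cdot\tfrac54=1.$$

Section 2 establishes (1.2) for every forecasting rule that commutes with the relabeling and merging of cells. Section 3 treats the B and i.i.d. light-tailed weights. It extends (1.2), with a small error, to horizons of order $n^2/\log n$, or to order $n/\log n$ cells of comparable probability. It also shows that the B falls far behind on fine partitions. Section 4 turns to ungrouped data and computes the advantage of the BB for smooth functions of bounded means. The proofs are in Section 5. All comparisons use logarithmic loss, and nothing is asserted about the coverage of intervals.

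REMARK 1.1. The first-order equivalence of weighted bootstraps is treated by Præstgaard and Wellner (1993); see also Hjort (2026). The forecast $Q_{BB}$ is the finite population Bayesian bootstrap of Lo (1988), whose admissibility properties are developed in Ghosh and Meeden (1997). The forecast made with the B is the approximate Bayesian bootstrap of Rubin and Schenker (1986). The loss is that of Aitchison (1975). Harris (1989) and Fushiki, Komaki and Aihara (2005) used it in asymptotic studies of bootstrap prediction in parametric models, and Fushiki (2010) considered the BB in that setting. The closest analogues of Theorem 2.1 known to us concern best invariant predictive densities in group models [Murray (1977), Ng (1980), Liang and Barron (2004)]. Certifying logarithmic optimality by the mean of a ratio is a device from Bell and Cover (1980).

**2. Equivariant prediction and the bootstraps.** Fix $n,m\ge1$ and put $N=n+m$. A *rule* $Q$ assigns to each finite set $\mathcal A$ and each $\mathbf x\in\mathcal A^n$ a probability $Q(\cdot|\mathbf x)$ on $\mathcal A^m$. Call the rule *equivariant* if, for every map $\varphi$ between finite sets, the image of $Q(\cdot|\mathbf x)$ under $\varphi$ is $Q(\cdot|\varphi(\mathbf x))$. Here $\varphi$ acts coordinatewise and need not be one-to-one. Thus it does not matter whether cells are merged before or after the forecast is made. Every bootstrap (1.1) defines an equivariant rule.

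Fix a measurable partition of the sample space into $d$ cells. Denote their probabilities under $F$ by $p_1,\ldots,p_d$, with minimum $p_*$. Let $\mathbf X$ and $\mathbf Y$ list the cells of $X_1,\ldots,X_n$ and of $X_{n+1},\ldots,X_N$. Let $a_j$ count cell $j$ in $\mathbf X$, let $z_j$ count it in $(\mathbf X,\mathbf Y)$, and put $z_*=\min_jz_j$.

No bootstrap forecasts a cell that it has not seen, so we work on the event $A=\{\min_ja_j\ge1\}$. There

$$Q_{BB}(\mathbf Y|\mathbf X)=\frac{(n-1)!}{(N-1)!}\prod_j\frac{(z_j-1)!}{(a_j-1)!}\ \ge\ N^{-m}.\tag{2.1}$$

Define $\Lambda=Q(\mathbf Y|\mathbf X)/Q_{BB}(\mathbf Y|\mathbf X)$ on $A$, and $\Lambda=0$ off $A$. The event $A_m=\{z_*>m\}$ is contained in $A$.

Given $z=(z_1,\ldots,z_d)$, all arrangements of the $N$ cell labels are equally likely. Conditional expectations given $z$ therefore involve neither $F$ nor $\Pi$. They are also the expectations under simple random sampling from a finite population with composition $z$.

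THEOREM 2.1. *Let $Q$ be an equivariant rule. If $z_*>m$, then*

$$E[\Lambda|z]=1.\tag{2.2}$$

*Consequently*

$$E[\log Q(\mathbf Y|\mathbf X)|z]\le E[\log Q_{BB}(\mathbf Y|\mathbf X)|z],\tag{2.3}$$

*with equality only if $Q$ and $Q_{BB}$ agree on every arrangement with counts $z$.*

Let $P_\Pi$ be the true predictive distribution of $\mathbf Y$ given $X_1,\ldots,X_n$. For an event $G\subset A$, put

$$K(Q;G)=E\left[\log\frac{P_\Pi(\mathbf Y)}{Q(\mathbf Y|\mathbf X)};\,G\right],\qquad K(Q)=K(Q;A).\tag{2.4}$$

Thus $K(Q)$ is the Kullback–Leibler divergence between the true and the bootstrap predictive distributions, integrated over the samples with no empty cell. If $\Pi$ is a point mass, it is the frequentist risk. For every prior,

$$K(Q;G)-K(Q_{BB};G)=-E[\log\Lambda;G].\tag{2.5}$$

COROLLARY 2.1. *For every prior and every equivariant rule,*

$$K(Q_{BB};A_m)\le K(Q;A_m).\tag{2.6}$$

*For the rule $Q_B$ given by the B, the inequality is strict if $m\ge2$, $d\ge2$, $n\ge d(m+1)$ and $\Pi\{p_*>0\}>0$. Moreover, if $\Pi\{p_*\ge p_0\}=1$ and $m\le np_0/2$, then every equivariant rule satisfies*

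$$K(Q_{BB})\le K(Q)+dm(\log N)e^{-np_0/8}.\tag{2.7}$$

The competitor in (2.6) may be chosen with knowledge of $\Pi$. In particular, knowing the true $F$ does not help in choosing the distribution of the weights.

REMARK 2.1. The condition $z_*>m$ cannot be relaxed to $z_*\ge m$. If $n=m=2$ and $z=(2,2)$, then on $A$ the BB gives the outcome probability $1/6$, while equal weights give it $1/4$.

**3. Long horizons and fine partitions.** For a fixed partition, Theorem 2.1 allows $m$ to be a small multiple of $n$. Longer horizons matter because, when $m/n\to\infty$, the future cell frequencies determine the $p_j$ to within $o(n^{-1/2})$. A comparison of forecasts is then a comparison of posterior distributions on a scale finer than their spread.

Call a bootstrap *regular* if it is the B, or if $w_i=W_i/W_+$, where $W_+=W_1+\cdots+W_n$ and the $W_i$ are i.i.d. copies of a variable $W$ with

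$$W\ge0,\qquad EW=1,\qquad Ee^{tW}<\infty\ \text{ for some }t>0.\tag{3.1}$$

Equal weights are used if $W_+=0$. For the B, $W$ denotes a Poisson variable with mean one, and the weights arise by conditioning on $W_+=n$. In this section $c$ and $C$ are positive constants depending only on the law of $W$.

THEOREM 3.1. *Let $Q$ come from a regular bootstrap, and put $\rho=N/n$. There are $c$ and $C$ such that, for all $n$, $m$ and $d$, the condition $z_*\ge C\rho^2\log N$ implies*

$$|E[\Lambda|z]-1|\le\exp(-cz_*/\rho^2).\tag{3.2}$$

COROLLARY 3.1. *Let $Q$ come from a regular bootstrap. For every prior with $\Pi\{p_*\ge p_0\}=1$, the condition $n^2p_0\ge CN\log N$ implies*

$$K(Q_{BB})\le K(Q)+\exp(-cn^2p_0/N).\tag{3.3}$$

The next result shows that the advantage of the BB can be large.

THEOREM 3.2. *Let $Q=Q_B$ and $m=n$. There are absolute constants $c$ and $C$ such that $z_*\ge C\log N$ implies*

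$$E[\Lambda^{1/2}|z]\le Cn\exp\Big(-c\sum_jz_j^{-1}\Big).\tag{3.4}$$

*For every prior with $\Pi\{np_*\ge C\log N\}=1$,*

$$K(Q_B)-K(Q_{BB})\ge cd^2/n-C\log N.\tag{3.5}$$

For a histogram whose cell probabilities are of order $n^{-\delta}$, with $\frac12<\delta<1$, the right side of (3.5) is of order $n^{2\delta-1}$. This range begins where the range $\delta<\frac12$ of the bandwidths in Lo (1987, Section 5) ends.

REMARK 3.1. For a fixed partition, the horizon in Corollary 3.1 is the longest possible, up to the logarithm. Let $F$ be a fair coin and let $n$ be even. The B then has an atom at $F$. Keeping only this atom and using Stirling's formula gives $K(Q_B)\le P(A)(\frac12\log n+C)$.

On the other hand, if $M$ is the maximum of the beta$(a_1,a_2)$ density, then

$$Q_{BB}(\mathbf Y|\mathbf X)\le M\Big/\Big[(m+1)\binom m{z_1-a_1}\Big].$$

We have $E[\log M|A]\le\frac12\log n+C$, and the binomial$(m,\frac12)$ law has entropy at most $\frac12\log m+C$. Hence $K(Q_{BB})\ge P(A)(\frac12\log(m/n)-C)$. The B therefore wins at this $F$ once $m$ exceeds a large multiple of $n^2$.

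**4. The Bayesian bootstrap of a smooth functional.** We now leave the data ungrouped. Let $\psi$ be a bounded measurable map from the sample space into a Euclidean space. Let $g$ be a vector-valued function that is infinitely differentiable near the closed convex hull of the range of $\psi$. Consider

$$\theta(F)=g(F\psi),\qquad F\psi=\int\psi\,dF.\tag{4.1}$$

Examples are the mean and the variance of bounded data, and the values of a distribution function at finitely many points.

The B is discrete and the posterior may be singular, so they must be compared at some resolution. Fix any $\tau>0$, and let a tilde denote convolution with $N(0,\tau^2I/n)$. Let $\Pi_n$ be the posterior law of $\theta(F)$ and $\mu_n$ the bootstrap law of $\theta(F^*)$. The risk of the bootstrap is

$$K_\tau=E\int\log(d\tilde\Pi_n/d\tilde\mu_n)\,d\tilde\Pi_n.\tag{4.2}$$

It is finite because $\theta$ is bounded.

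Write $\xi=g'(F\psi)(\psi-F\psi)$ for the influence function. Put $V=\operatorname{Cov}_F\xi+\tau^2I$ and

$$\gamma_\tau^2(F)=E_F\big[\{\xi(X_1)^{\mathsf T}V^{-1}\xi(X_2)\}^3\big].\tag{4.3}$$

This is the squared norm of the third moment tensor of $V^{-1/2}\xi$, a version of the skewness of Mardia (1970). It vanishes only when all third moments of $\xi$ vanish.

THEOREM 4.1. *Consider a regular bootstrap with $\operatorname{var}W=1$, and put $\beta=E(W-1)^3$. For the functional (4.1) and fixed $\tau>0$, uniformly over all priors,*

$$K_\tau-K_\tau^{BB}=\frac{(\beta-2)^2}{12n}\int\gamma_\tau^2(F)\,\Pi(dF)+O(n^{-6/5}).\tag{4.4}$$

The B has $\beta=1$. For large $n$ it is therefore strictly farther from the posterior than the BB, in the sense of (4.2), under every prior that gives positive probability to $\{\gamma_\tau^2>0\}$. No smoothness or support condition is placed on the prior, and neither risk need tend to zero. For the mean, $\gamma_\tau^2=\mu_3^2/(\sigma^2+\tau^2)^3$, where $\sigma^2$ and $\mu_3$ are the second and third central moments.

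With $\Pi$ a point mass, (4.4) favors the BB for a frequentist as well. This is consistent with Weng (1989). Here the bootstrap distribution is scored as a statement about where $\theta(F)$ lies, whereas Weng's frequentist comparison treats it as an estimate of a sampling distribution.

**5. Proofs.** Given $z$, each arrangement has probability $\prod_jz_j!/N!$. By (2.1),

$$E[\Lambda|z]=\frac1{N(n-1)!}\sum_{\mathbf x,\mathbf y}Q(\mathbf y|\mathbf x)\prod_jz_j(a_j-1)!,\tag{5.1}$$

where the sum is over the arrangements in $A$ with counts $z$. We shall read (5.1) as a ratio of numbers of tilings.

Let $\ell_1,\ldots,\ell_n$ be positive integers with sum $N$. Tile $k$ is the word consisting of the letter $k$ followed by $\ell_k-1$ blanks, so there are $m$ blanks in all. Take $d$ oriented circles with $z_1,\ldots,z_d$ numbered sites. Let $\mathcal T(z_1,\ldots,z_d)$ be the number of ways to fill the sites using each tile once.

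A given set of $a\ge1$ tiles of total length $z$ fills a circle with $z$ sites in $z(a-1)!$ ways: place one specified tile, and then order the rest. In particular $\mathcal T(N)=N(n-1)!$.

For circles of equal length, identities like the next one appear in Chen, Wang and Zhang (2009) and Guo and Zeng (2009). We include a direct proof of the form needed here.

LEMMA 5.1. *If every $z_j>m$, then $\mathcal T(z_1,\ldots,z_d)=\mathcal T(N)$.*

PROOF. It is enough to merge the first two circles. Consider two words $u=u_0\cdots u_{z_1-1}$ and $v=v_0\cdots v_{z_2-1}$ having at most $m$ blanks between them. One of the $m+1$ pairs $(u_s,v_s)$, $0\le s\le m$, contains no blank. Take the least such $s$ and exchange the first $s$ symbols:

$$u'=v_0\cdots v_{s-1}u_s\cdots u_{z_1-1},\qquad v'=u_0\cdots u_{s-1}v_s\cdots v_{z_2-1}.$$

The exchange does not alter $s$, so it is an involution.

Read cyclically from position $s$, the word $u'v'$ is the concatenation of

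$$u_s\cdots u_{z_1-1}u_0\cdots u_{s-1}\qquad\text{and}\qquad v_s\cdots v_{z_2-1}v_0\cdots v_{s-1}.$$

Both pieces begin with a letter. Hence $u'v'$ is a tiling of one circle if and only if each piece is a string of whole tiles. This holds if and only if $u$ and $v$ are tilings of their own circles. The same tiles are used in both cases, and the other circles are untouched. Therefore $\mathcal T(z_1,z_2,z_3,\ldots)=\mathcal T(z_1+z_2,z_3,\ldots)$. □

PROOF OF THEOREM 2.1. Let $(I_1,\ldots,I_m)$ have the law that $Q$ assigns to the sample $(1,\ldots,n)$ in the set $\{1,\ldots,n\}$. Equivariance under the map $k\mapsto x_k$ shows that $Q(\cdot|\mathbf x)$ is the law of $(x_{I_1},\ldots,x_{I_m})$. Since (5.1) is linear in $Q$, we may suppose that the indices $I_t$ are not random.

Put $\ell_k=1+\#\{t:I_t=k\}$. The sum in (5.1) now runs over those $\mathbf x$ for which $\sum_{k:x_k=j}\ell_k=z_j$ for every $j$. Such an $\mathbf x$ allots the tiles to the circles, and its term counts the tilings with that allotment. Thus

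$$E[\Lambda|z]=\mathcal T(z_1,\ldots,z_d)/\mathcal T(N).$$

Lemma 5.1 gives (2.2). The remaining assertions follow from the strict concavity of the logarithm. □

PROOF OF COROLLARY 2.1. Inequality (2.6) follows from (2.3) and (2.5).

Under the conditions for strictness, choose $\mathbf x$ with every $a_j>m$. Each pair $(\mathbf x,\mathbf y)$ then lies in $A_m$ and has positive probability, so equality would force $Q_B(\cdot|\mathbf x)=Q_{BB}(\cdot|\mathbf x)$. Put $x=a_1/n\in(0,1)$. The probability that the first two forecasts fall in cell 1 is $x^2+x(1-x)/n$ for the B and $x^2+x(1-x)/(n+1)$ for the BB. So equality is impossible.

For (2.7), note that $\log\Lambda\le m\log N$ on $A$ by (2.1), and that $P(z_*\le m)\le de^{-np_0/8}$ by Chernoff's bound. □

We turn to Section 3. For a regular bootstrap, $\Lambda$ depends only on $a$ and $z$. Let $q(b|a)$ be the probability that the forecast has counts $b$ when the sample has counts $a$. There are $n!/\prod_ja_j!$ samples with counts $a$, so the calculation leading to (5.1) gives

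$$P(a|z)\,\Lambda=\frac nN\,q(z-a|a)\prod_j\frac{z_j}{a_j}\qquad\text{on }A.\tag{5.2}$$

For $r>0$, let $(W_i,L_i)$ be i.i.d. copies of $(W,L)$, where, given $W$, the variable $L-1$ is Poisson with mean $rW$. Let $u$ and $v$ be complex numbers of modulus one, with $v=1$ unless $W$ is integer valued. Writing $[s^k]$ for the coefficient of $s^k$, define

$$f(s)=uE[v^Ws^L]=usE[v^We^{rW(s-1)}],$$

$$h(k)=\sum_{a\ge1}\frac ka[s^k]f(s)^a=[s^{k-1}]\frac{f'(s)}{1-f(s)}.\tag{5.3}$$

For $u=v=1$, the numbers $h(k)/k$ form a harmonic renewal measure [Greenwood, Omey and Teugels (1982)]. The next lemma says that $h$ is almost a geometric sequence. It takes the place of Lemma 5.1.

LEMMA 5.2. *There is $\lambda=\lambda(r,u,v)$ with $|\lambda|\le1$ such that*

$$|h(k)-\lambda^k|\le C(1+r)^2\exp\{-ck/(1+r)^2\},\qquad k\ge1.\tag{5.4}$$

*For fixed $r$, with $v=1$ and $u$ near $1$, the number $1/\lambda$ is the root of $f(s)=1$ near $1$.*

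PROOF. Put $\bar r=1+r$ and $\eta=\delta/\bar r^2$, where $\delta>0$ is small and depends only on the law of $W$. By (3.1), $f$ is analytic near the disc $|s|\le1+\eta$, and $|f'|\le C\bar r$ on this disc. Let $D$ be the set of its points at which $|1-f(s)|\le\bar r\eta/10$.

Write $M(t)=Ee^{tW}$. For $s\in D$,

$$1-\bar r\eta\le|f(s)|\le(1+\eta)M(r(\operatorname{Re}s-1)).$$

Since $M$ is increasing and $M(0)=M'(0)=1$, this forces $r(1-\operatorname{Re}s)\le4\bar r\eta$. Hence

$$r^2|s-1|^2=r^2(|s|^2-1)+2r^2(1-\operatorname{Re}s)\le11\delta.$$

So $D$ lies in the convex set $D'=\{|s|\le1+\eta,\ r|s-1|\le4\delta^{1/2}\}$.

Suppose that $D$ is not empty, and put $\zeta=uv^W$. Evaluating $f$ at a point of $D$ gives $|E\zeta|\ge1-C\delta^{1/2}$. With $\omega=E\zeta/|E\zeta|$, it follows that $E|\zeta-\omega|^2\le C\delta^{1/2}$. Now

$$f'(s)=E[\zeta(1+rsW)e^{rW(s-1)}],$$

so the Cauchy–Schwarz inequality gives $|f'(s)-\omega\bar r|\le C\bar r\delta^{1/4}\le\bar r/2$ on $D'$. Therefore $|f(s)-f(s')|\ge\bar r|s-s'|/2$ on $D'$. It follows that $1-f$ has at most one zero in the disc, that such a zero is simple, and that $D$ has diameter at most $2\eta/5$.

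Whether or not $D$ is empty, it misses one of the circles $|s|=1+\eta/2$ and $|s|=1+\eta$. Move the Cauchy integral for (5.3) out to that circle. If a zero $s_0$ of $1-f$ is crossed, it contributes $s_0^{-k}$, and we take $\lambda=1/s_0$. Otherwise we take $\lambda=0$. We have $|s_0|\ge1$ because $|f(s)|\le|s|$ on the unit disc. The remaining integral is at most $C\eta^{-1}(1+\eta/2)^{-k}$. □

PROOF OF THEOREM 3.1. For $r\le8\rho$ and $k\ge z_*$, the right side of (5.4) is at most $\varepsilon=C\rho^2\exp(-cz_*/\rho^2)$. If the constant in the hypothesis is large, then $d\varepsilon\le1$. Since $\sum_jz_j=N$,

$$\Big|\prod_jh(z_j)-h(N)\Big|\le3d\varepsilon.\tag{5.5}$$

The same bound holds for each coefficient in $u$ and $v$, since these are Fourier coefficients.

Split $1,\ldots,n$ into consecutive blocks of sizes $a_1,\ldots,a_d$. Let $G_{a,z}$ be the event that the $L_i$ in block $j$ sum to $z_j$ for every $j$.

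For the B, take $r=m/n$. Conditioning Poisson variables on their totals gives

$$q(z-a|a)=P(G_{a,z},\,W_+=n)/\pi_0,\qquad \pi_0=\frac{e^{-n}n^n}{n!}\cdot\frac{e^{-m}m^m}{m!}\ge c/N.$$

By (5.2) and (5.3),

$$E[\Lambda|z]=\frac n{N\pi_0}[u^nv^n]\prod_jh(z_j).$$

For a single cell $\Lambda=1$, so the same expression with $h(N)$ in place of the product equals one. Hence $|E[\Lambda|z]-1|\le CNd\varepsilon$.

For i.i.d. weights, let $\Gamma$ be an independent gamma variable with shape $m$. Put $r_0=e^{-n}$, $r_1=8\rho$ and $G=\{r_0W_+\le\Gamma\le r_1W_+\}$. Then

$$P(G^c)\le ne^{-n}+P(W_+<n/2)+P(\Gamma>4N)\le Ce^{-cn},$$

and

$$P(G|W_1,\ldots,W_n)=m\int_{r_0}^{r_1}\frac{e^{-rW_+}(rW_+)^m}{m!}\,\frac{dr}r.$$

The probability that $G$ occurs and the forecast has counts $z-a$ is therefore $m\int_{r_0}^{r_1}P(G_{a,z})\,dr/r$. By (5.2), this part of $q$ contributes

$$\frac{nm}N\int_{r_0}^{r_1}[u^n]\prod_jh(z_j)\,\frac{dr}r$$

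to $E[\Lambda|z]$, with $v=1$. For a single cell the contribution is $P(G)$. The rest of $q$ contributes at most $P(G^c)\sum_a\prod_j(z_j/a_j)\le P(G^c)N^{2d}$. By (5.5),

$$|E[\Lambda|z]-1|\le3md\varepsilon\log(r_1/r_0)+CN^{2d}e^{-cn}.$$

Since $d\le N/z_*$, a large constant in the hypothesis makes $N^{2d}\le e^{cn/2}$. Also $n\ge z_*/\rho^2$.

In both cases the error is thus at most $N^C\exp(-cz_*/\rho^2)$. A further increase of the constant in the hypothesis absorbs the factor $N^C$. □

PROOF OF COROLLARY 3.1. On $\{z_*\ge Np_0/2\}$ use $\log\Lambda\le\Lambda-1$ and Theorem 3.1. Elsewhere use $\log\Lambda\le m\log N$. This gives

$$E[\log\Lambda;A]\le\exp(-cn^2p_0/N)+P(A^c)+dm(\log N)e^{-Np_0/8}.$$

Here $P(A^c)\le de^{-np_0}$ and $d\le1/p_0\le n$. Since $Np_0\ge np_0\ge n^2p_0/N\ge C\log N$, the result follows from (2.5). □

PROOF OF THEOREM 3.2. Take $r=1$ and $v=1$. Let $\mu_k$ be the binomial$(k,\frac12)$ law, and put

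$$\nu_k(a)=(k/a)P(L_1+\cdots+L_a=k)\quad(a\ge1),\qquad\nu_k(0)=0.$$

The law of $a$ given $z$ is the product of the $\mu_{z_j}$ conditioned on $\sum_ja_j=n$. Hence $P(a|z)\le Cn\prod_j\mu_{z_j}(a_j)$. Dropping the condition $W_+=n$ from the formula for $q$ above, (5.2) gives $P(a|z)\Lambda\le Cn\prod_j\nu_{z_j}(a_j)$. Therefore

$$E[\Lambda^{1/2}|z]\le Cn\prod_j\sum_a\{\mu_{z_j}(a)\nu_{z_j}(a)\}^{1/2}.\tag{5.6}$$

The generating function $\sum_a\nu_k(a)u^a$ is $h(k)$. We have

$$\log Ee^{yL}=y+\exp(e^y-1)-1=2y+y^2+\tfrac56y^3+O(y^4).$$

Put $u=e^x$, with $x$ small and imaginary. Inverting this series to find the root in Lemma 5.2 gives

$$\log\lambda=\frac x2+\frac{x^2}8+\frac{x^3}{96}+O(x^4),\qquad\text{whereas}\qquad\log\frac{1+e^x}2=\frac x2+\frac{x^2}8+O(x^4).$$

At $x=ik^{-1/2}$, the two generating functions thus differ by at least $ck^{-1/2}$ for large $k$. So $\sum_a|\mu_k(a)-\nu_k(a)|\ge ck^{-1/2}$. At $x=0$ we find that $\nu_k$ has total mass $1+O(e^{-ck})$.

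The Cauchy–Schwarz inequality now gives $\sum_a(\mu_k^{1/2}-\nu_k^{1/2})^2\ge c/k$. Hence $\sum_a(\mu_k\nu_k)^{1/2}\le1-c/k$ for large $k$. With (5.6), this proves (3.4).

For (3.5), let $G$ be the event that $z$ satisfies the hypothesis of (3.4). Since $\sum_jz_j^{-1}\ge d^2/N$, on $G$ we have $E[\Lambda^{1/2}|z]\le e^{-t}$, where $t=cd^2/n-\log(Cn)$. If the constant in the condition on $\Pi$ is large, then $P(A\cap G)\ge\frac12$ and $m(\log N)P(G^c)\le1$. The inequality $\log\Lambda\le-2t+2e^t\Lambda^{1/2}$ yields

$$E[\log\Lambda;A]\le-2tP(A\cap G)+3\le-cd^2/n+C\log N.\qquad\square$$

It remains to prove Theorem 4.1. The expansions used are of the standard kind for smooth functions of means [Hall (1992)], and the normal convolution removes the need for a Cramér condition. From now on, constants may depend on $\psi$, $g$, $\tau$ and the law of $W$. They do not depend on $F$, because $\psi$ is bounded and $V\ge\tau^2I$.

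Let $F_n$ be the empirical distribution, and let a hat denote evaluation at $F_n$. With $Z$ an independent standard normal vector, put

$$T=n^{1/2}\{\theta(F^*)-\theta(F_n)\},\qquad R=n^{1/2}\{\theta(F)-\theta(F_n)\}+\tau Z.$$

Let $q$ now denote the conditional density of $T+\tau Z$ given the data. By (4.2),

$$K_\tau-K_\tau^{BB}=\int E_F[\log q_{BB}(R)-\log q(R)]\,\Pi(dF).\tag{5.7}$$

Write $\phi_V$ for the $N(0,V)$ density, and put $\sigma_j=\operatorname{Cov}_F(\psi,\xi_j)$. Define

$$\alpha_i=\tfrac12\operatorname{tr}(g_i''\operatorname{Cov}_F\psi),\qquad\kappa_{ijk}=F(\xi_i\xi_j\xi_k),\qquad\chi_{ijk}=g_i''(\sigma_j,\sigma_k),$$

with derivatives taken at $F\psi$. Let $H_{ijk}=-\partial_i\partial_j\partial_k\phi_V/\phi_V$ be the third Hermite polynomials. Angle brackets denote the sum of products over all three indices.

LEMMA 5.3. *Uniformly in $y$ and in the data,*

$$q(y)=\phi_{\hat V}(y)\{1+n^{-1/2}\hat P_1(y)+n^{-1}\hat P_2(y)\}+O(n^{-3/2}\log^Cn).\tag{5.8}$$

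*Here $P_1$ and $P_2$ are polynomials whose coefficients are smooth functions of the first four moments of $\psi$. Both integrate to zero against $\phi_V$, and*

$$P_1(y)=\alpha^{\mathsf T}V^{-1}y+\tfrac16\langle\beta\kappa+3\chi,H(y)\rangle.\tag{5.9}$$

PROOF. For i.i.d. weights, let

$$S=(S_0,S_1)=n^{-1/2}\sum_i(W_i-1)(1,\psi(X_i)-F_n\psi).$$

For the B, let $S_0=0$ and $S_1=n^{1/2}(F^*-F_n)\psi$. In either case, given the data, $S$ is a normalized sum of independent centered vectors with bounded moments of every order. Unless $W_+=0$,

$$F^*\psi=F_n\psi+n^{-1/2}S_1/(1+n^{-1/2}S_0).$$

Taylor's formula gives

$$T=T_1+n^{-1/2}T_2+n^{-1}T_3+O(n^{-3/2}|S|^4),$$

where $T_1=\hat g'S_1$, $T_2=\frac12\hat g''(S_1,S_1)-S_0T_1$, and $T_3$ is a cubic form in $S$. For $|S|>n^{1/2}/2$ the error bound holds because $|T|\le Cn^{1/2}$.

For $|t|\le\log n$, expand $\exp(it\cdot T)$ about $\exp(it\cdot T_1)$ through order $n^{-1}$. The expectations of the terms are derivatives of the characteristic function of $S$ at a point of norm $O(\log n)$. At such points the cumulant expansion through order four holds, with its derivatives, up to an error $O(n^{-3/2}\log^Cn)$. Up to the same error, the characteristic function of $T$ is therefore

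$$\exp\{-\tfrac12t^{\mathsf T}(\hat V-\tau^2I)t\}\{1+n^{-1/2}\hat r_1(it)+n^{-1}\hat r_2(it)\},$$

where $r_1$ and $r_2$ are polynomials vanishing at zero.

The third cumulant of $T_1$ contributes $\frac16\beta\langle\kappa,x^{\otimes3}\rangle$ to $r_1(x)$. The contribution of $T_2$ is computed with $S$ normal. Then $S_0$ is centered and independent of $S_1$, so the term $S_0T_1$ contributes nothing. Tilting by $\exp(x\cdot T_1)$ shifts $S_1$ by $\sum_jx_j\sigma_j$, so the other term contributes $\alpha\cdot x+\frac12\langle\chi,x^{\otimes3}\rangle$.

Multiply by $\exp(-\tau^2|t|^2/2)$ and invert the Fourier transform. The region $|t|>\log n$ is negligible. □

The next lemma is the source of the number 2 in (4.4). For fixed $F$, make a linear change of coordinates so that $V=I$. This change and its inverse are uniformly bounded, and the form of (5.9) is unaffected. In the new coordinates $\gamma_\tau^2=\langle\kappa,\kappa\rangle$.

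LEMMA 5.4. *In coordinates with $V=I$,*

$$E_F\langle\hat\kappa,\hat H(R)\rangle=n^{-1/2}\langle\kappa,2\kappa+3\chi\rangle+O(n^{-1}).\tag{5.10}$$

PROOF. Put $U=n^{1/2}(F_n-F)\psi$. Let $R_0$ be the normal term of $R$ minus $n^{1/2}(F_n-F)\xi$. It has mean zero and covariance $I$. With errors that are $O(n^{-1})$ in every $L^p$,

$$R=R_0-\tfrac12n^{-1/2}g''(U,U),\qquad\hat V=I+n^{-1/2}D,$$

where

$$D_{ij}=n^{1/2}(F_n-F)(\xi_i\xi_j)+g_i''(U,\sigma_j)+g_j''(U,\sigma_i).$$

To the same accuracy,

$$\hat V^{-1/2}R=R_0+n^{-1/2}e,\qquad e=-\tfrac12g''(U,U)-\tfrac12DR_0.$$

Now $\langle\hat\kappa,\hat H(R)\rangle=\langle(\hat V^{-1/2})^{\otimes3}\hat\kappa,\,H(\hat V^{-1/2}R)\rangle$. Hence, up to $O(n^{-1})$, it equals

$$\langle\kappa,H(R_0)\rangle+n^{-1/2}\langle J,H(R_0)\rangle+3n^{-1/2}\sum_{i,j,k}\kappa_{ijk}\,e_i(R_{0j}R_{0k}-\delta_{jk}),\tag{5.11}$$

where the entries of $J$ are centered sample means multiplied by $n^{1/2}$. The first term has expectation exactly $-n^{-1/2}\langle\kappa,\kappa\rangle$.

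In the other two terms, we may treat $(R_0,U,D,J)$ as jointly normal, at a cost of $O(n^{-1})$. The second term then has mean zero, because $H(R_0)$ is orthogonal to linear functions. For the third, we use the following identity for centered variables $G_1,G_2$ jointly normal with $R_0$:

$$E[G_1G_2(R_{0j}R_{0k}-\delta_{jk})]=E[G_1R_{0j}]E[G_2R_{0k}]+E[G_1R_{0k}]E[G_2R_{0j}].$$

The covariances needed are

$$E[UR_{0j}]=-\sigma_j,\qquad E[D_{ij}R_{0k}]=-(\kappa_{ijk}+\chi_{ijk}+\chi_{jik}).$$

Since $\kappa$ is symmetric, the sum in (5.11) has expectation $-\langle\kappa,\chi\rangle+\langle\kappa,\kappa+2\chi\rangle$. The total is $n^{-1/2}\{-\langle\kappa,\kappa\rangle+3\langle\kappa,\kappa+\chi\rangle\}$, which is (5.10). □

PROOF OF THEOREM 4.1. We first justify taking logarithms in (5.8). For each $\epsilon>0$,

$$P_F(R^{\mathsf T}\hat V^{-1}R>2x)\le C_\epsilon e^{-(1-\epsilon)x},\qquad0\le x\le2\log n.\tag{5.12}$$

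Indeed, outside an event of probability $O(n^{-3})$, Hoeffding's inequality gives $|\hat V^{-1/2}R-R_0|\le Cn^{-1/2}\log n$. Also $E\exp(t\cdot R_0)\le\exp(|t|^2/2+C|t|^3n^{-1/2})$ for $|t|\le n^{1/2}$. Chernoff's bound over a finite net of directions proves (5.12).

Let $G=\{R^{\mathsf T}\hat V^{-1}R\le\frac52\log n\}$. On $G$ we have $\phi_{\hat V}(R)\ge cn^{-5/4}$, so (5.8) gives

$$\log\frac{q(R)}{\phi_{\hat V}(R)}=n^{-1/2}\hat P_1(R)+n^{-1}\{\hat P_2(R)-\tfrac12\hat P_1(R)^2\}+O\Big(\frac{n^{-3/2}\log^Cn}{\phi_{\hat V}(R)}\Big).\tag{5.13}$$

By (5.12), $E[1/\phi_{\hat V}(R);G]=O(n^{2\epsilon})$ and $P(G^c)=O(n^{-5/4+2\epsilon})$.

The conditional second moment of $T$ is bounded, so Jensen's inequality gives $|\log q(R)|\le C(1+|R|^2)$ everywhere. All moments of $R$ are bounded, and so Hölder's inequality controls the contribution of $G^c$. Taking $\epsilon$ small, the expectation of the left side of (5.13) equals that of its two polynomial terms up to $O(n^{-6/5})$.

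Apply this to the BB, for which $\beta=2$, and to the competitor. Put

$$\Delta=P_1^{BB}-P_1=\tfrac16(2-\beta)\langle\kappa,H\rangle.$$

In the terms of order $n^{-1}$, we may drop the hats and replace $R$ by a standard normal vector, at a cost of $O(n^{-3/2})$. The two polynomials $P_2$ then integrate to zero. The integrand in (5.7) becomes

$$n^{-1/2}E_F\hat\Delta(R)-n^{-1}\int\Delta P_1^{BB}\phi_I+\frac1{2n}\int\Delta^2\phi_I+O(n^{-6/5}).\tag{5.14}$$

By (5.9) and the orthogonality of Hermite polynomials,

$$\int\Delta P_1^{BB}\phi_I=\tfrac16(2-\beta)\langle\kappa,2\kappa+3\chi\rangle,\qquad\int\Delta^2\phi_I=\tfrac16(2-\beta)^2\langle\kappa,\kappa\rangle.$$

Lemma 5.4 shows that the first two terms of (5.14) cancel up to $O(n^{-3/2})$. The third is $(\beta-2)^2\gamma_\tau^2(F)/(12n)$. All the errors are uniform in $F$, so integration with respect to $\Pi$ gives (4.4). □
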